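\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\tr}{^{\sf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}[1]{{\cal {#1}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\wt}{\widetilde}
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{Exact Relaxation Bounds for the Augmented Lagrangian Method\\ with a Bregman Penalty Term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\small\bf Abstract.}
The double-penalty relaxed augmented Lagrangian method of Bai, Jia and Peng converges for every relaxation factor $\gamma\in(0,2)$. We determine how much of this interval survives when its proximal term becomes a Bregman distance. If the iterates themselves are relaxed, only $\gamma=1$ survives: for every other value the method can cycle, even with a smooth kernel whose Hessian is arbitrarily close to the identity. If the gradients of the kernel are relaxed instead, the exact bound for equality-constrained problems is the smaller root of $(2-\gamma)^2=\rho^2\gamma$, where $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\kappa$ bounds the condition number of the kernel. The exact bound is $2/(1+\rho^2)$ without linear constraints, $2/(1+\rho)$ for general monotone inclusions, and $4/3$ for linear programming with the entropy kernel. We prove global convergence below each bound and construct periodic orbits above it.

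\section{Introduction}
Bai, Jia and Peng \cite{BJP} proposed a double-penalty augmented Lagrangian method with a relaxation step (abbreviated by P-rALM). Its equality-constrained version solves
\begin{equation}\label{prob}
\min\big\{\theta(x)\mid Ax=b,\ x\in\C{X}\big\},
\end{equation}
where $A\in\R^{m\times n}$ and $b\in\R^m$. We absorb the indicator function of the closed convex set $\C{X}$ into $\theta$, so $\theta:\R^n\to\R\cup\{+\infty\}$ is closed, proper and convex. The Lagrangian $\C{L}(x,\lambda)=\theta(x)-\ip{\lambda}{Ax-b}$ is assumed to have a saddle point. We write $\|x\|_Q^2=\ip{x}{Qx}$ for $Q\succ0$, and $\Delta a_k=a_{k+1}-a_k$ for a sequence $\{a_k\}$. The Bregman distance of a convex kernel $\psi$ is $D_\psi(x,x')=\psi(x)-\psi(x')-\ip{\nabla\psi(x')}{x-x'}$. We identify $\mathbb{C}$ with $\R^2$, so that $\ip{v}{w}=\re(\bar vw)$.

Given $r>0$ and $w^k=(x^k,\lambda^k)$, P-rALM first computes $\wt w^k=(\wt x^k,\wt\lambda^k)$ by
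\begin{equation}\label{pred}
\left\{\begin{array}{l}
\wt x^k=\arg\min\limits_x\ \C{L}(x,\lambda^k)+\frac r2\|A(x-x^k)\|^2+D_\psi(x,x^k),\\[2mm]
\wt\lambda^k=\lambda^k-r\big[A(2\wt x^k-x^k)-b\big],
\end{array}\right.
\end{equation}
with $\psi=\frac12\|\cdot\|_Q^2$, and then takes the relaxation step
\begin{equation}\label{primal}
w^{k+1}=w^k+\gamma(\wt w^k-w^k).
\end{equation}
As for the relaxed proximal point algorithm \cite{EB}, every $\gamma\in(0,2)$ is allowed. This freedom is useful: in the support vector machine tests of \cite{BJP}, $\gamma=1.9$ needs about half as many iterations as factors close to $1$. In \cite[Section 2.3, Case 1]{BJP} the penalty terms are replaced by a Bregman distance, and convergence is asserted under a lower bound on that distance which (\ref{pred}) satisfies for every convex $\psi$. However, the estimate given there compares $w^k$ with $\wt w^k$. The passage from $\wt w^k$ to $w^{k+1}$ requires expanding a square. This raises the question studied here: \emph{which relaxation factors remain valid when the kernel is not quadratic?}

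Without relaxation, Bregman proximal point and multiplier methods go back to \cite{CZ,Eck}; see \cite{JV,Lau} for recent primal-dual versions. Chambolle and Pock \cite{CP} allow Bregman distances in their basic algorithm, but analyze over-relaxation only for Euclidean distances. Under-relaxation has been studied for Bregman projections \cite{CH}, for Bregman nonexpansive operators \cite{MRS}, and for the anisotropic proximal point algorithm \cite{LP}. The closest work is that of Thibault et al.\ \cite{TCDP}. They over-relax the Sinkhorn projections in logarithmic coordinates, and secure global convergence by adapting the factor so that the Bregman distance to the solution decreases. A multiplicative over-relaxation for optimal transport also appears in \cite{CS}. We know of no earlier determination of the constant factors for which a Bregman proximal or multiplier method converges globally.

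We shall see that the coordinates in which one relaxes are decisive. Put $y=\lambda+r(Ax-b)$ and $u=\nabla\psi(x)$. In these variables (\ref{pred}) is a step of the proximal method of multipliers \cite{Eck,Roc}. Relaxing $(u,y)$ instead of $(x,\lambda)$ gives the following mirror-relaxed method (abbreviated by \textbf{M-rALM}).
\begin{center}
\fbox{\parbox{0.92\textwidth}{
\[
\begin{array}{l}
\textbf{Input } (u^0,y^0),\ r>0,\ \gamma\in(0,2) \textrm{ and a kernel }\psi;\\
\textbf{For } k=0,1,2,\ldots\\
\quad \wt x^k=\arg\min\limits_x\ \C{L}(x,y^k)+\frac r2\|Ax-b\|^2+\psi(x)-\ip{u^k}{x};\\
\quad \wt y^k=y^k-r(A\wt x^k-b);\\[1mm]
\quad \left(\begin{array}{c}u^{k+1}\\ y^{k+1}\end{array}\right)=
\left(\begin{array}{c}u^{k}\\ y^{k}\end{array}\right)+\gamma
\left(\begin{array}{c}\nabla\psi(\wt x^k)-u^k\\ \wt y^k-y^k\end{array}\right);\\
\textbf{End for}
\end{array}
\]}}
\end{center}
M-rALM coincides with P-rALM when $\psi$ is quadratic, and it never inverts $\nabla\psi$. For $\kappa>1$ let
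\[
L=\sqrt\kappa,\qquad \mu=\frac1{\sqrt\kappa},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}=\frac{L+\mu-2}{L-\mu}.
\]
Let $\C{K}_\kappa$ be the class of real-valued kernels, in any dimension, for which $\psi-\frac\mu2\|\cdot\|_Q^2$ and $\frac L2\|\cdot\|^2_Q-\psi$ are convex for some $Q\succ0$. We call $\gamma^*$ the \emph{exact bound} for a class of instances if the following two statements hold. For $0<\gamma<\gamma^*$, the method converges on every instance from every starting point. For each $\gamma\in(\gamma^*,2)$, it has a nonconstant periodic orbit on some instance. Our results have four aspects.
\begin{itemize}
\item The original relaxation (\ref{primal}) fails on $\C{K}_\kappa$ for every $\kappa>1$ and every $\gamma\in(0,2)\setminus\{1\}$, including under-relaxation. The counterexample is a linear system in $\R^4$.

\item The exact bound of M-rALM for the problem (\ref{prob}) and the class $\C{K}_\kappa$ is
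\[
\gamma_{\rm alm}=2+\tfrac12\rho^2-\tfrac12\rho\sqrt{\rho^2+8},
\]
the smaller root of $(2-\gamma)^2=\rho^2\gamma$. It does not depend on $r$, and below it the ergodic $O(1/T)$ rate is retained. For example, $\gamma=1.9$ is safe for $\kappa=1.33$ and can fail for $\kappa=1.34$.

\item We find the exact bound for three further classes. For every $\kappa>1$, the first three bounds below are strictly increasing.
\begin{center}
\begin{tabular}{llll}
\hline
Problem & Kernel & Exact bound & Theorems\\
\hline
Monotone inclusion & $\C{K}_\kappa$ & $\gamma_{\rm mon}=2/(1+\rho)$ & \ref{thm-mon}\\
Problem (\ref{prob}) & $\C{K}_\kappa$ & $\gamma_{\rm alm}$ & \ref{thm-alm}, \ref{cyc-alm}\\
Problem (\ref{prob}) with $A=0$ & $\C{K}_\kappa$ & $\gamma_{\rm min}=2/(1+\rho^2)$ & \ref{thm-min}, \ref{cyc-min}\\
Linear programming & entropy & $4/3$ & \ref{thm-lp}, \ref{cyc-lp}\\
\hline
\end{tabular}
\end{center}
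The first three tend to $1$ as $\kappa\to\infty$. Linear programming nevertheless tolerates a fixed amount of over-relaxation with the entropy, whose condition number is infinite.

\item An argument that uses only monotonicity and the condition number cannot pass $\gamma_{\rm mon}$. We pass it by adding the value of the Lagrangian to the Lyapunov function. The matching orbit couples a high-dimensional walk with slow rotations. Two tools are borrowed: the use of a smoothness inequality between consecutive iterates, as in \cite{LRP}, and the construction of symmetric cycles by convex interpolation, as in \cite{GTD}.
\end{itemize}
We do not decide the endpoints $\gamma=\gamma^*$. For the constraint $Ax\geq b$ we prove convergence below $\gamma_{\rm mon}$ and failure above $\gamma_{\rm alm}$, and the interval between them remains open.

Section \ref{sec2} proves the convergence of M-rALM and treats two special cases. Section \ref{sec3} shows that these bounds are exact. Section \ref{sec4} concerns the relaxation (\ref{primal}). The appendix deals with monotone inclusions and inequality constraints.

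\section{Convergence analysis of M-rALM}\label{sec2}
Replacing $(A,b,y)$ by $(\sqrt rA,\sqrt rb,y/\sqrt r)$, we assume $r=1$. When $\psi\in\C{K}_\kappa$, a linear change of the variable $x$ also gives $Q=I$. Throughout,
\[
\beta=\gamma-1,\qquad \delta=\frac{2-\gamma}{\gamma}=\frac{1-\beta}{1+\beta}.
\]

\subsection{Variational characterization}
We use the following interpolation theorem \cite[Theorem 4]{THG}, written for $\mu L=1$.

\begin{lemma}\label{interp}
Let finitely many triples $(x_i,z_i,\psi_i)\in\R^n\times\R^n\times\R$ be given. There is a $\mu$-strongly convex $\psi:\R^n\to\R$ with $L$-Lipschitz gradient such that $\psi(x_i)=\psi_i$ and $\nabla\psi(x_i)=z_i$ if and only if, for all $i,j$,
\begin{equation}\label{thg}
\psi_j-\psi_i-\ip{z_i}{x_j-x_i}\geq\frac{\|x_j-x_i\|^2+\|z_j-z_i\|^2-2\mu\ip{x_j-x_i}{z_j-z_i}}{2(L-\mu)}.
\end{equation}
\end{lemma}

With $\Sigma(x,z)=\frac\rho2\ip{x}{z}-\frac{1-\rho^2}{8\rho}\|x-z\|^2$, the inequality (\ref{thg}) reads
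\begin{equation}\label{trap}
\psi_i-\psi_j+\tfrac12\ip{z_i+z_j}{x_j-x_i}\leq\Sigma(x_j-x_i,z_j-z_i).
\end{equation}
Exchanging $i$ and $j$ and adding shows that the right-hand side is nonnegative.

We next express M-rALM through the solutions of its subproblems, which from now on carry subscripts:
\[
x_k=\wt x^k,\quad y_k=\wt y^k,\quad z_k=\nabla\psi(x_k),\quad d_k=u^k-z_k,\quad e_k=Ax_k-b.
\]

\begin{lemma}\label{char}
The sequences generated by M-rALM satisfy
\begin{equation}\label{sys}
d_k+A\tr y_k\in\partial\theta(x_k),\qquad \Delta z_k=-(d_{k+1}+\beta d_k),\qquad \Delta y_k=-(e_{k+1}+\beta e_k).
\end{equation}
Conversely, sequences that satisfy (\ref{sys}), $z_k=\nabla\psi(x_k)$ and $e_k=Ax_k-b$ are generated by M-rALM with $u^k=z_k+d_k$ and $y^k=y_k+e_k$.
\end{lemma}
Proof. Since $y^k=y_k+e_k$, the inclusion is the optimality condition of the strictly convex $x$-subproblem. The relaxation step says that $u^{k+1}=z_k-\beta d_k$ and $y^{k+1}=y_k-\beta e_k$. These are the two recursions. \done

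\begin{lemma}\label{key}
Let $\psi\in\C{K}_\kappa$ and define
\[
P_k=\ip{\Delta x_k}{\Delta z_k},\qquad \Sigma_k=\Sigma(\Delta x_k,\Delta z_k),\qquad
W_k=\ip{\Delta d_k}{\Delta x_k}+\frac\gamma2\Delta\|d_k\|^2 .
\]
Then, with $\vartheta=\frac{2\rho^2}{(2-\gamma)(1-\rho^2)}$, we have
\[
tW_k+\Sigma_k\leq\max\{t\vartheta,\rho/2\}\,P_k,\qquad\forall t\geq0 .
\]
\end{lemma}
Proof. By (\ref{sys}), the vectors $v=\frac{2-\gamma}2\Delta d_k$ and $v'=\Delta x_k+\frac\gamma2(d_k+d_{k+1})$ have sum $\Delta x_k-\Delta z_k$. Hence
\[
2(2-\gamma)W_k=4\ip{v}{v'}\leq\|\Delta x_k-\Delta z_k\|^2=\frac{4\rho^2}{1-\rho^2}\Big(P_k-\frac{2\Sigma_k}\rho\Big).
\]
So $W_k\leq\vartheta(P_k-2\Sigma_k/\rho)$. The numbers $P_k-2\Sigma_k/\rho$ and $2\Sigma_k/\rho$ are nonnegative and have sum $P_k$, which gives the claim. \done

\subsection{Convergence and convergence rate}

\begin{theorem}\label{thm-alm}
Let $\psi\in\C{K}_\kappa$ and $0<\gamma<\gamma_{\rm alm}$. Then $(\wt x^k,\wt y^k)$ converges to a saddle point of $\C{L}$. Moreover, $\sum_k[\C{L}(\wt x^k,y^*)-\C{L}(x^*,y^*)]<\infty$ for every saddle point $(x^*,y^*)$.
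\end{theorem}
Proof. Fix a saddle point. Translate it to the origin and replace $\theta$ by $\C{L}(x^*+\cdot\,,y^*)-\C{L}(x^*,y^*)$. This preserves (\ref{sys}) and gives $b=0$ and $\theta\geq\theta(0)=0$. Put
\[
\theta_k=\theta(x_k),\qquad \C{L}_k=\theta_k-\ip{y_k}{e_k},\qquad B_k=D_\psi(0,x_k).
\]
The inclusion in (\ref{sys}) implies
\begin{equation}\label{gap}
0\leq\theta_k\leq\ip{d_k}{x_k}+\ip{y_k}{e_k},\qquad\text{so}\qquad\C{L}_k\leq\ip{d_k}{x_k}.
\end{equation}
For $\gamma\leq1$, both claims follow from (\ref{gap}) and Theorem \ref{thm-mon}(a), applied to the operator $(x,y)\mapsto(\partial\theta(x)-A\tr y,Ax)$ and the kernel $\psi(x)+\frac12\|y\|^2$. So let $\beta\in(0,1)$. We derive three estimates.

First, (\ref{trap}) and (\ref{sys}) give
\begin{align*}
\Delta B_k&=\psi(x_k)-\psi(x_{k+1})+\Delta\ip{z_k}{x_k}\leq\tfrac12\ip{\Delta z_k}{x_k+x_{k+1}}+\Sigma_k\\
&=-\ip{d_{k+1}}{x_{k+1}}-\beta\ip{d_k}{x_k}+\tfrac12\ip{d_{k+1}-\beta d_k}{\Delta x_k}+\Sigma_k .
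\end{align*}
Since $d_{k+1}-\beta d_k=-\delta\Delta z_k+\frac{2\beta}\gamma\Delta d_k$, we obtain from (\ref{gap}) that
\begin{equation}\label{e1}
\Delta\Big(B_k+\frac\beta2\|d_k\|^2\Big)\leq-\C{L}_{k+1}-\beta\C{L}_k-\frac\delta2P_k+\frac\beta\gamma W_k+\Sigma_k .
\end{equation}
Second, the same expansion of $\frac12\ip{\Delta y_k}{y_k+y_{k+1}}$ gives
\begin{equation}\label{e2}
\frac12\Delta\|y_k\|^2=-\ip{y_{k+1}}{e_{k+1}}-\beta\ip{y_k}{e_k}-\frac12\|e_{k+1}\|^2+\frac{\beta^2}2\|e_k\|^2 .
\end{equation}
Third, $\Delta\theta_k\leq\ip{d_{k+1}+A\tr y_{k+1}}{\Delta x_k}$ by convexity. Hence $\Delta\C{L}_k\leq\ip{d_{k+1}}{\Delta x_k}-\ip{\Delta y_k}{e_k}$. Using $\gamma d_{k+1}=-\Delta z_k+\beta\Delta d_k$ and Young's inequality, we get
\begin{equation}\label{e3}
\Delta\Big(\C{L}_k+\frac\beta2\|d_k\|^2\Big)\leq-\frac1\gamma P_k+\frac\beta\gamma W_k+\frac12\|e_{k+1}\|^2+\Big(\frac12+\beta\Big)\|e_k\|^2 .
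\end{equation}

For $\eta>0$ define
\begin{align*}
\Phi_k&=B_k+\frac12\|y_k\|^2+\eta\C{L}_k+\frac{(1+\eta)\beta}2\|d_k\|^2+\frac{1-\eta}2\|e_k\|^2\\
&=B_k+\eta\theta_k+\frac{(1+\eta)\beta}2\|d_k\|^2+\frac12\|y_k-\eta e_k\|^2+\frac{1-\eta-\eta^2}2\|e_k\|^2 .
\end{align*}
Add (\ref{e1}), (\ref{e2}) and $\eta$ times (\ref{e3}), and apply Lemma \ref{key}. The result is
\begin{equation}\label{lyap}
\Phi_{k+1}\leq\Phi_k-\theta_{k+1}-\beta\theta_k-\varepsilon(\eta)P_k-\gamma(\eta_0-\eta)\|e_k\|^2,
\end{equation}
where
\[
\eta_0=\frac{1-\beta}2,\qquad
\varepsilon(\eta)=\frac\delta2+\frac\eta\gamma-\max\Big\{\frac{(1+\eta)\beta\vartheta}\gamma,\frac\rho2\Big\}.
\]
In particular,
\[
\varepsilon(\eta_0)=\delta-\max\Big\{\frac{(3-\beta)\beta\rho^2}{(1-\beta^2)(1-\rho^2)},\frac\rho2\Big\}.
\]
Because $(3-\beta)\beta+(1-\beta)^2=\gamma$, the first entry is smaller than $\delta$ if and only if $\rho^2\gamma<(1-\beta)^2$. This is the hypothesis $\gamma<\gamma_{\rm alm}$. It also gives $\rho<\delta\sqrt\gamma<2\delta$. Thus $\varepsilon(\eta_0)>0$, and we fix $\eta\in(0,\eta_0)$ with $\varepsilon(\eta)>0$.

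Since $\eta<1/2$, all terms in the second expression for $\Phi_k$ are nonnegative. By (\ref{lyap}), the sequence $(x_k,y_k)$ is bounded, and $\theta_k$, $P_k$ and $\|e_k\|^2$ are summable. From $P_k\geq\|\Delta z_k\|^2/L$ and $d_{k+1}=-\beta d_k-\Delta z_k$ we get $d_k\to0$. As $\partial\theta$ has a closed graph, every cluster point of $(x_k,y_k)$ is a saddle point. Take such a point as the reference point. Then $\Phi_k\to0$ along a subsequence by (\ref{gap}), and hence along the whole sequence by (\ref{lyap}). This proves convergence. \done

\begin{corollary}\label{rate}
Under the assumptions of Theorem \ref{thm-alm}, the averages $\bar x_T=\frac1T\sum_{k=1}^T\wt x^k$ satisfy
\[
|\theta(\bar x_T)-\theta(x^*)|+\|A\bar x_T-b\|=O(1/T).
\]
\end{corollary}
Proof. We have $A\bar x_T-b=(y^1-y^{T+1})/(\gamma T)$, and $\{y^k\}$ is bounded. Convexity and Theorem \ref{thm-alm} give $0\leq\theta(\bar x_T)-\theta(x^*)-\ip{y^*}{A\bar x_T-b}=O(1/T)$. \done

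\subsection{Two special cases}
\textbf{Case 1}: Let $A=0$ and $b=0$. Then M-rALM is the relaxed Bregman proximal minimization algorithm, and the restriction $\eta<\eta_0$ disappears.

\begin{theorem}\label{thm-min}
If $A=0$, $b=0$ and $\psi\in\C{K}_\kappa$, then Theorem \ref{thm-alm} and Corollary \ref{rate} hold for $0<\gamma<\gamma_{\rm min}=2/(1+\rho^2)$.
\end{theorem}
Proof. Let $\gamma>1$. Since $e_k=0$, we have $\Phi_k\geq0$ for every $\eta>0$, and the last term of (\ref{lyap}) vanishes. The hypothesis is equivalent to $\rho^2<\delta$, that is, to $\beta\vartheta<1$. So $\varepsilon(\eta)>0$ for large $\eta$, and the rest of the proof is unchanged. \done

\noindent\textbf{Case 2}: Consider the linear program $\min\{\ip{c}{x}\mid Ax=b,\ x\geq0\}$ with the entropy kernel $\psi(x)=\sum_ix_{(i)}(\log x_{(i)}-1)$. The subproblem has a unique solution, which is positive. Thus Lemma \ref{char} holds with $d_k=c-A\tr y_k$. The relaxation takes the componentwise form $x^{k+1}=(x^k)^{1-\gamma}(\wt x^k)^\gamma$.

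\begin{theorem}\label{thm-lp}
If the linear program is solvable and $0<\gamma<4/3$, then $\wt x^k$ converges to a solution, $\{y^k\}$ is bounded, and the rate in Corollary \ref{rate} holds.
\end{theorem}
Proof. Fix a dual solution $y^*$ and put $s=c-A\tr y^*\geq0$. Let
\[
v_k=y_k-y^*-\beta e_k=y_{k+1}-y^*+e_{k+1}.
\]
Then $v_{k+1}=v_k-\gamma e_{k+1}$ and $\Delta z_k=-\gamma s+A\tr(\gamma v_k-e_{k+1}+\beta^2e_k)$. Every primal solution $x^*$ has $\ip{s}{x^*}=0$, so
\begin{align*}
\Delta D_\psi(x^*,x_k)&=\ip{\Delta z_k}{x_{k+1}-x^*}-D_\psi(x_{k+1},x_k)\\
&\leq-\gamma\ip{s}{x_{k+1}}+\ip{\gamma v_k-e_{k+1}+\beta^2e_k}{e_{k+1}}.
\end{align*}
Add $\frac12\Delta\|v_k\|^2=-\gamma\ip{v_k}{e_{k+1}}+\frac{\gamma^2}2\|e_{k+1}\|^2$ and apply Young's inequality to obtain
\[
\Delta\Big(D_\psi(x^*,x_k)+\frac12\|v_k\|^2+\frac{\beta^2}2\|e_k\|^2\Big)\leq-\gamma\ip{s}{x_{k+1}}-\frac{\gamma(4-3\gamma)}2\|e_{k+1}\|^2 .
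\]
Hence $x_k$ and $v_k=y^{k+1}-y^*$ are bounded, while $\|e_k\|^2$ and $\ip{s}{x_k}=\C{L}(x_k,y^*)-\C{L}(x^*,y^*)$ are summable. This gives the rate, and shows that all cluster points of $x_k$ are solutions.

Let $x'$ and $x''$ be cluster points. By the last inequality, $D_\psi(x',x_k)-D_\psi(x'',x_k)$ converges. Its limit is $\leq0$ along a subsequence tending to $x'$ and $\geq0$ along one tending to $x''$, so it is zero. Thus $D_\psi(x'',x_k)\to0$ along the first subsequence, which forces $x'=x''$. \done

\section{Sharpness of the relaxation bounds}\label{sec3}
In this section $\beta\in(0,1)$. By Lemma \ref{char}, it suffices to find nonconstant periodic solutions of (\ref{sys}). After rescaling $(A,b)$, the examples apply to any given $r>0$.

\subsection{Periodic orbits by interpolation}
Let $U$ be an orthogonal matrix with $U^K=I$, and let $(x_k,z_k,p_k)=(U^kx_0,U^kz_0,U^kp_0)$ for $k\in\mathbb Z$. Define
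\[
D_j=\ip{z_0}{x_0-x_j},\qquad E_j=\ip{p_0}{x_0-x_j},\qquad V_j=\tfrac12\big(\|x_j-x_0\|^2+\|z_j-z_0\|^2\big).
\]
These quantities are $K$-periodic in $j$ and additive under orthogonal direct sums. Put
\[
\alpha=\frac2{L+\mu}=\frac{1-\rho^2}{1+\rho^2}=\gamma_{\rm min}-1 .
\]

\begin{lemma}\label{real}
(a) If $LD_j+\mu D_{-j}\geq V_j$ for all $j$, then $z_k=\nabla\psi(x_k)$ for some $\psi\in\C{K}_\kappa$ and all $k$. This holds in particular if $2D_j\geq\alpha V_j$ for all $j$.

(b) If $E_j\geq0$ for all $j$ and $\sum_{k=0}^{K-1}p_k=0$, then $\theta(x)=\max_k\ip{p_k}{x}$ satisfies $p_k\in\partial\theta(x_k)$ and $0\in\partial\theta(0)$.
\end{lemma}
Proof. We have $\ip{x_j-x_0}{z_j-z_0}=D_j+D_{-j}$ and $V_{-j}=V_j$. So (a) is Lemma \ref{interp} with all function values equal. In (b), $\ip{p_k}{x_k}-\ip{p_i}{x_k}=E_{k-i}\geq0$, so the $k$-th piece of $\theta$ is active at $x_k$. Also $\theta\geq0=\theta(0)$, because the $p_k$ have mean zero. \done

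We use two kinds of blocks. The first is a rotation. For $q=\ee^{\ii\omega}$ with $0<\omega<\pi$, let $G=(q-1)/(q+\beta)$. For complex sequences proportional to $q^k$, the two recursions in (\ref{sys}) read $Gz_k=-d_k$ and $Gy_k=-e_k$. Since $1/G=\frac\gamma2(\delta-\ii\cot\frac\omega2)$, we have
\begin{equation}\label{G}
G=\ii|G|\ee^{-\ii\phi},\qquad \phi=\arctan\Big(\delta\tan\frac\omega2\Big),\qquad |G|=\frac\omega\gamma+O(\omega^3).
\end{equation}
The second block is a closed walk with almost orthogonal increments. For $a>0$ and $t\in[0,1]$ let
\[
F(t)=\frac{\ee^{-at}-\ee^{-a}}{1-\ee^{-a}},\qquad R(t)=\int_0^1\big[F(st)-F(st+1-s)\big]ds .
\]
For $a=0$ let $F(t)=1-t$, so that $R\equiv1/2$. Note that $R(t)$ is the mean of $F$ on $[0,t]$ minus its mean on $[t,1]$. The function $R$ is continuous, and it is nonincreasing because $F$ is convex.

\begin{lemma}\label{walk}
Fix $a\geq0$ and let $U$ be the cyclic shift on $\R^K$. There are orbits $x_k,z_k,d_k$ of $U$ with $\sum_{k=0}^{K-1}d_k=0$ and $\Delta z_k=-(d_{k+1}+\beta d_k)\neq0$ that have the following property. With $p_k=d_k$, $t=j/K$ and $J=j(1-t)$,
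\begin{equation}\label{fast}
\gamma E_j=F(t)\big(1-(-\beta)^j\big),\qquad
\frac{D_j}J\geq R(t)-\frac{1-\beta}j-\frac CK,\qquad
\frac{V_j}J\leq1+\frac CK
\end{equation}
for $1\leq j\leq K-1$, where $C$ depends only on $a$ and $\beta$.
\end{lemma}
Proof. Let $\xi_k$ be the $k$-th unit vector minus $\frac1K(1,\ldots,1)\tr$, with indices modulo $K$. Define $K$-periodic sequences by
\[
g_j=\frac1\gamma F(j/K)\big(1-(-\beta)^j\big)\quad(0\leq j\leq K),\qquad f_j=g_j+\beta g_{j+1}.
\]
This is consistent because $g_0=g_K=0$. Set
\[
x_k=\sum_{l=0}^{K-1}f_l\,\xi_{k-l},\qquad z_k=\sum_{l=0}^{K-1}\Big(1-\frac lK\Big)\xi_{k-l},\qquad d_k=-\sum_{l=0}^\infty(-\beta)^l\xi_{k-l}.
\]
The $\xi_k$ sum to zero over a period. Hence so do the $d_k$, and $\Delta z_k=\xi_{k+1}=-(d_{k+1}+\beta d_k)$.

If $\bar f$ is the mean of $f$, then $\ip{\xi_{-l}}{x_j}=f_{j+l}-\bar f$. The series $\sum_l(-\beta)^lf_{j+l}$ telescopes to $g_j$, so $E_j=g_j-g_0=g_j$. This is the first claim.

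Next,
\[
D_j=\ip{z_0-z_{-j}}{x_0}=\sum_{l=0}^{j-1}(f_l-\bar f)=J\Big(\frac1j\sum_{l=0}^{j-1}f_l-\frac1{K-j}\sum_{l=j}^{K-1}f_l\Big).
\]
Since $F$ is Lipschitz, $F(0)=1$ and $l\beta^l$ is bounded, we have uniformly in $0\leq l<K$ that
\[
f_l=F(l/K)-(1-\beta)(-\beta)^l+O(1/K).
\]
Also $\beta^j/(K-j)\leq(j+1)\beta^j/K=O(1/K)$. Hence
\[
\frac{D_j}J=R(t)-\frac{\delta(1-(-\beta)^j)}j+O(1/K),
\]
and the second claim follows from $\delta(1+\beta)=1-\beta$.

Finally, $\|z_j-z_0\|^2=\|\xi_1+\cdots+\xi_j\|^2=J$. Let $q\neq1$ be a $K$-th root of unity, write $\hat f=\sum_{l=0}^{K-1}f_lq^{-l}$, and put $\tau=\ee^{-a/K}$. The sequence $1-l/K$ has transform $1/(1-q^{-1})$, whereas
\[
\hat f=\frac{1+\beta q}\gamma\Big(\frac1{1-\tau q^{-1}}-\frac1{1+\beta q^{-1}}+O(1/K)\Big)
=\frac{\tau+\beta}\gamma\cdot\frac{1+\beta q}{q+\beta}\cdot\frac1{1-\tau q^{-1}}+O(1/K).
\]
The first factor is at most $1$, the second has modulus $1$, and $|1-\tau q^{-1}|^2\geq\tau|1-q^{-1}|^2$. Thus $|\hat f|\leq(1+O(1/K))/|1-q^{-1}|$ uniformly in $q$. Parseval's identity gives $\|x_j-x_0\|\leq(1+O(1/K))\|z_j-z_0\|$, which proves the third claim. \done

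\subsection{Kernels with bounded condition number}
The walk alone settles Case 1.

\begin{theorem}\label{cyc-min}
For every $\gamma\in(\gamma_{\rm min},2)$ there are $\psi\in\C{K}_\kappa$ and a polyhedral $\theta$ with a minimizer such that M-rALM with $A=0$ and $b=0$ has a nonconstant periodic orbit.
\end{theorem}
Proof. The hypothesis says $\beta>\alpha$. As $a$ runs over $[0,\infty)$, the integral $\int_0^1F$ takes every value in $(0,1/2]$. Choose $a$ so that it equals $\beta/2$. Then $R(0)=1-\beta/2$ and $R\geq R(1)=\beta/2$.

Let $K\to\infty$ in (\ref{fast}). For $j\leq\sqrt K$ we get $D_j/J\geq R(0)-(1-\beta)-o(1)$, and for $j>\sqrt K$ we get $D_j/J\geq R(1)-o(1)$. In both cases $2D_j/J\geq\beta-o(1)$, uniformly in $j$. So $2D_j\geq\alpha V_j$ for all $j$ when $K$ is large. Since $E_j\geq0$, Lemmas \ref{real} and \ref{char} finish the proof. \done

With linear constraints we can add slow rotations. They lower $E_j$, where the walk has room to spare, and in return they supply what is missing from $2D_j-\alpha V_j$.

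\begin{theorem}\label{cyc-alm}
For every $\gamma\in(\gamma_{\rm alm},2)$ there are $\psi\in\C{K}_\kappa$ and a problem (\ref{prob}), with polyhedral $\theta$ and a saddle point, on which M-rALM has a nonconstant periodic orbit.
\end{theorem}
Proof. \emph{Step 1: parameters.} For $\sigma=\beta/(2\delta)$ we have $1+\sigma=\frac{\gamma+(1-\beta)^2}{2(1-\beta)}$. Since $1-\alpha=\frac{2\rho^2}{1+\rho^2}$, the hypothesis $\rho^2\gamma>(1-\beta)^2$ is equivalent to
\begin{equation}\label{sig}
(1-\alpha)(1+\sigma)>1-\beta
\end{equation}
for this $\sigma$. Fix a smaller $\sigma>0$ that still satisfies (\ref{sig}). Then $\Pi_0:=\frac{1-\beta}2+\delta\sigma<\frac12$. Choose $\epsilon>0$ with $\Pi_0<(1-\epsilon)/2$.

There is a real trigonometric polynomial $\Pi$ of period $1$ such that
\begin{equation}\label{Pi}
\Pi(0)=0,\qquad\int_0^1\Pi=\Pi_0,\qquad\Pi(t)\leq(1-\epsilon)(1-t)\quad(0\leq t\leq1).
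\end{equation}
Indeed, $\min\{M,(1-\epsilon)(1-t)/\sin^2\pi t\}$ extends to a positive continuous periodic function. For large $M$, its integral against $\sin^2\pi t$ exceeds $\Pi_0$. Approximate it uniformly from below by a trigonometric polynomial, multiply by $\sin^2\pi t$, and scale down to obtain the mean $\Pi_0$. Since $\Pi(0)=0$, we may write
\[
\Pi(t)=\re\sum_{l=1}^N\Pi_l\,(1-\ee^{2\pi\ii lt}),\qquad\sum_{l=1}^N\re\Pi_l=\Pi_0 .
\]
All these quantities stay fixed as $K\to\infty$.

\emph{Step 2: the orbit.} We work in $\R^K\times\mathbb C^N$ with $b=0$. On $\R^K$ take $A=0$, $y_k=0$ and the walk of Lemma \ref{walk} with $a=0$. For $1\leq l\leq N$ let $\omega_l=2\pi l/K$, let $q_l$ and $G_l$ be the corresponding values of $q$ and $G$, and put $s_l=\sqrt{\sigma/N}/|1-q_l|$. On the $l$-th copy of $\mathbb C$ let $A$ be multiplication by $|G_l|$, and set
\[
x_k=s_lq_l^k,\qquad p_k=-\frac{\overline{\Pi_l}}{\gamma s_l^2}x_k,\qquad y_k=-\frac{|G_l|}{G_l}x_k,\qquad d_k=p_k-|G_l|y_k,\qquad z_k=-\frac{d_k}{G_l}.
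\]
Both recursions in (\ref{sys}) hold, $d_k+A\tr y_k=p_k$, and the $p_k$ have mean zero. By Lemma \ref{real}, it remains to show that $E_j\geq0$ and $2D_j\geq\alpha V_j$ for all $j$ when $K$ is large. The origin is then a saddle point.

\emph{Step 3: the objective.} For $1\leq j\leq K-1$ and $t=j/K$, we have
\[
\gamma E_j=(1-t)\big(1-(-\beta)^j\big)-\Pi(t).
\]
By (\ref{Pi}), this is nonnegative whenever $\beta^j\leq\epsilon$. For each of the finitely many other $j$, it tends to $1-(-\beta)^j>0$ as $K\to\infty$.

\emph{Step 4: the kernel.} On the $l$-th copy of $\mathbb C$ we have $z_k=\zeta_lx_k$, where by (\ref{G})
\[
\zeta_l=-\frac{|G_l|^2}{G_l^2}+\frac{\overline{\Pi_l}}{\gamma s_l^2G_l}
=1+\ii\omega_l\Big(\delta-\frac N\sigma\overline{\Pi_l}\Big)+O(K^{-2}).
\]
This block contributes $s_l^2[\re\zeta_l\,(1-\cos j\omega_l)-\im\zeta_l\sin j\omega_l]$ to $D_j$, and $s_l^2(1+|\zeta_l|^2)(1-\cos j\omega_l)$ to $V_j$. So the rotations together contribute $(1-\alpha+O(1/K))S_j+T_j$ to $2D_j-\alpha V_j$, where
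\[
S_j=\frac\sigma N\sum_{l=1}^N\frac{\sin^2(j\omega_l/2)}{\sin^2(\omega_l/2)},\qquad
T_j=-2\sum_{l=1}^Ns_l^2\im\zeta_l\,\sin j\omega_l .
\]
Let $1\leq|j|\leq K/2$. The term $l=1$ gives $S_j\geq4\sigma j^2/(\pi^2N)$. Moreover $|T_j|\leq C'|j|$, and by (\ref{fast}) the walk contributes at least $-C'|j|$, for some $C'$ independent of $j$ and $K$. Since $\alpha<1$, there is a $j_0$ such that $2D_j\geq\alpha V_j$ for $j_0\leq|j|\leq K/2$ and all large $K$.

Now fix $j$ with $1\leq|j|<j_0$ and let $K\to\infty$. Then
\[
S_j\to\sigma j^2,\qquad T_j\to2j(\Pi_0-\delta\sigma)=(1-\beta)j .
\]
For $j>0$, (\ref{fast}) shows that the walk contributes at least $(1-\alpha)j-2(1-\beta)-o(1)$. For $j<0$, (\ref{fast}) at the index $K+j$ gives at least $(1-\alpha)|j|-o(1)$. As $j-2\geq-j$ for $j\geq1$, both cases yield
\[
\liminf_{K\to\infty}\,(2D_j-\alpha V_j)\geq(1-\alpha)(|j|+\sigma j^2)-(1-\beta)|j|.
\]
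The right-hand side is positive by (\ref{sig}). \done

\subsection{The entropy kernel}
Here the kernel is prescribed, so interpolation is not available. We perturb a square wave instead.

\begin{theorem}\label{cyc-lp}
For every $\gamma\in(4/3,2)$ there are $a_1,a_2>0$ such that M-rALM with the entropy kernel has a nonconstant periodic orbit on
\[
\min\big\{0\mid a_1(x_{(1)}+x_{(2)})=a_1,\ \ a_2(x_{(1)}-x_{(2)})=0,\ \ x\in\R^2_+\big\}.
\]
\end{theorem}
Proof. Let $S$ be the forward shift on $2M$-periodic sequences and $\C{G}=(S-I)(S+\beta I)^{-1}$. Here (\ref{sys}) reads $\C{G}z=A\tr y$ and $\C{G}y=-(Ax-b)$, with $z=\log x$. As $A$ is invertible, it suffices to solve $\C{G}^2z=-A\tr(Ax-b)$.

Write the two components of $x_k$ as $\frac12\nu_k(1\pm\tanh(a_2^2\tau_k))$, where $\nu_{k+M}=\nu_k>0$ and $\tau_{k+M}=-\tau_k$. The operator $\C{G}$ is invertible on such antiperiodic sequences, and the equation becomes
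\begin{equation}\label{fix}
\tau=-\C{G}^{-2}\big(\nu\tanh(a_2^2\tau)\big),\qquad
\nu=1-a_1^{-2}\,\C{G}^2\log\frac{\nu}{2\cosh(a_2^2\tau)} .
\end{equation}
Let $\varsigma$ be the antiperiodic sequence equal to $1$ for $0\leq k<M$, and put $\tau^0=-\C{G}^{-2}\varsigma$. The formula $\chi_k=\frac12k(M-1-k)+\frac M4$ for $-1\leq k\leq M$ defines an antiperiodic sequence with $\chi_{k+1}-2\chi_k+\chi_{k-1}=-\varsigma_k$. Therefore
\[
\tau^0_k=\chi_{k+1}+2\beta\chi_k+\beta^2\chi_{k-1}.
\]
This is positive for $0\leq k\leq M-2$, since $\chi_0,\ldots,\chi_{M-1}>0$ and $\chi_{-1}=-\chi_0$. Furthermore
\[
\tau^0_{M-1}=\frac M4(3\beta-1)(1+\beta)-\beta^2,
\]
which is positive for large $M$ because $\beta>1/3$. Fix such an $M$, so that $\tau^0$ has the sign pattern $\varsigma$.

Consider the compact convex set of pairs $(\tau,\nu)$ with the above symmetries and with
\[
\|\tau-\tau^0\|_\infty\leq\tfrac12\min_k|\tau_k^0|,\qquad\|\nu-1\|_\infty\leq\epsilon<1 .
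\]
For small $\epsilon$ and large $a_2$, the sequence $\nu\tanh(a_2^2\tau)$ is uniformly close to $\varsigma$ on this set. So the first right-hand side of (\ref{fix}) satisfies the first constraint. With $\epsilon$ and $a_2$ fixed, the second right-hand side satisfies the second constraint for large $a_1$. Brouwer's theorem gives a solution of (\ref{fix}). The orbit is nonconstant because $\tau$ changes sign. \done

\section{Failure of the original relaxation step}\label{sec4}
We return to (\ref{pred})--(\ref{primal}). For $\gamma=1$ this scheme is M-rALM, and it converges by Theorem \ref{thm-alm}. For $\gamma\neq1$ it evaluates $\nabla\psi$ on two different families of points, $\{x^k\}$ and $\{\wt x^k\}$. The construction below changes the gradient on one family only.

\begin{theorem}\label{cyc-primal}
Let $\gamma\in(0,2)\setminus\{1\}$ and $\epsilon\in(0,1)$. There are an invertible diagonal $A\in\R^{4\times4}$ and a kernel $\psi\in C^\infty(\R^4)$, with $\|\nabla^2\psi-I\|\leq\epsilon$ everywhere, such that (\ref{pred})--(\ref{primal}) has a nonconstant periodic orbit on $\min\{0\mid Ax=0\}$.
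\end{theorem}
Proof. With $r=1$ and $y=\lambda+Ax$, the step (\ref{pred}) is equivalent to
\begin{equation}\label{p4}
\wt y^k=y^k-A\wt x^k,\qquad\nabla\psi(\wt x^k)-\nabla\psi(x^k)=A\tr\wt y^k,
\end{equation}
and (\ref{primal}) relaxes the pair $(x,y)$. Fix an integer $N\geq1$, and let $\omega=2\pi/K$ and $q=\ee^{\ii\omega}$ with $K$ large. The constants in $O(\cdot)$ may depend on $N$ and $\gamma$. In $\mathbb C^2$ put
\[
X(t)=\big(\ee^{\ii t},\ee^{\ii Nt}/N\big),\qquad v_1=\frac{q-1}\gamma,\qquad v_2=\frac{q^N-1}\gamma,\qquad A=\operatorname{diag}(|v_1|,|v_2|).
\]
Let $x^k=X(k\omega)$ and, for the components $l=1,2$, let
\[
\wt x^k_{(l)}=(1+v_l)x^k_{(l)},\qquad y^k_{(l)}=-\frac{|v_l|}{v_l}\wt x^k_{(l)},\qquad\wt y^k_{(l)}=(1+v_l)y^k_{(l)}.
\]
The relaxation step and the first equation of (\ref{p4}) hold. It remains to find a kernel that satisfies the second equation.

Since $|1+\gamma v_l|=1$, we have $v_l+\bar v_l=-\gamma|v_l|^2$. So the $l$-th component of $A\tr\wt y^k-(\wt x^k-x^k)$ is $-|v_l|^2(2-\gamma+v_l)x^k_{(l)}$. With $c=(2-\gamma)/\gamma^2$, this gives
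\[
A\tr\wt y^k-(\wt x^k-x^k)=-c\,\omega^2(q^k,Nq^{Nk})+O(\omega^3).
\]
We first remove the component that grows with $N$. Let $\chi$ be smooth, compactly supported, and equal to $c\gamma\im(x_{(2)}\bar x_{(1)}^N)$ on the ball of radius $3$. Then $\nabla\chi(X(t))=c\gamma(-\ii\ee^{\ii t},\ii\ee^{\ii Nt})$. As $\wt x^k=X(k\omega+\omega/\gamma)+O(\omega^2)$,
\[
\omega\big(\nabla\chi(\wt x^k)-\nabla\chi(x^k)\big)=c\,\omega^2(q^k,-Nq^{Nk})+O(\omega^3).
\]
For $\psi_0=\frac12\|\cdot\|^2+\omega\chi$, the defect in (\ref{p4}) is therefore
\[
s^k:=A\tr\wt y^k-\nabla\psi_0(\wt x^k)+\nabla\psi_0(x^k)=(-2c\,\omega^2q^k,0)+O(\omega^3).
\]
Thus $\|s^k\|\leq3c\,\omega^2$ for large $K$.

Next, $|1+v_2|^2=1+(1-\gamma)|v_2|^2$. So $|\wt x^k_{(2)}|$ differs from $1/N$ by $(1+o(1))|1-\gamma|N\omega^2/(2\gamma^2)$. The $K$ points $\wt x^k$ are at mutual distance at least $(1-o(1))\omega$. Hence, for large $K$, the closed balls around them of radius
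\[
\varrho=\frac{|1-\gamma|N\omega^2}{3\gamma^2}
\]
are disjoint and contain no point $x^j$. Fix a smooth $\varphi$ supported in the unit ball with $\varphi(0)=1$, and define
\[
\psi(x)=\psi_0(x)+\sum_{k=0}^{K-1}\ip{s^k}{x-\wt x^k}\,\varphi\Big(\frac{x-\wt x^k}\varrho\Big).
\]
Then (\ref{p4}) holds exactly. With a constant $C$ depending only on $\varphi$,
\[
\|\nabla^2\psi-I\|\leq O(\omega)+\frac{C}{\varrho}\max_k\|s^k\|\leq O(\omega)+\frac{9C(2-\gamma)}{|1-\gamma|N}.
\]
Choose first $N$ and then $K$ large. \done

\begin{remark}
The kernel in Theorem \ref{cyc-primal} is strongly convex, so the penalty term in (\ref{pred}) meets the assumption of \cite[Section 2.3, Case 1]{BJP}. The convergence assertion made there can therefore hold in general only for $\gamma=1$. The results of \cite{BJP} for quadratic penalty terms are not affected.
\end{remark}

\section{Appendix: discussions on monotone inclusions}
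Let $\C{T}$ be a maximal monotone operator that has a zero, and let $h\in\C{K}_\kappa$. The mirror-relaxed Bregman proximal point algorithm is
\begin{equation}\label{ppa}
w_k=(\nabla h+\C{T})^{-1}(u^k),\qquad d_k=u^k-\nabla h(w_k),\qquad u^{k+1}=u^k-\gamma d_k .
\end{equation}
Part (a) below applies the descent test of \cite{TCDP} to this setting. Part (b) uses a planar cycle of the type introduced in \cite{GTD}, and shows that the test gives the exact bound here.

\begin{theorem}\label{thm-mon}
Let $\gamma_{\rm mon}=2/(1+\rho)=1+1/\sqrt\kappa$.

(a) If $0<\gamma<\gamma_{\rm mon}$, then $w_k$ converges to a zero of $\C{T}$, and $\sum_k\ip{d_k}{w_k-w^*}<\infty$ for every zero $w^*$.

(b) If $\gamma_{\rm mon}<\gamma<2$, then (\ref{ppa}) has a nonconstant periodic orbit for some $h\in\C{K}_\kappa$ and some skew-symmetric linear $\C{T}$ on $\R^2$.
\end{theorem}
Proof. (a) We may take $Q=I$. The function $\Psi(u)=h^*(u)-\ip{u}{w^*}+h(w^*)$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and has minimum $0$ at $\nabla h(w^*)$. Put $\varphi(t)=\Psi(\nabla h(w_k)+td_k)$. Since $d_k\in\C{T}(w_k)$, we have $\varphi'(0)=\ip{d_k}{w_k-w^*}\geq0$. Moreover, $\varphi'(t)-\varphi'(0)$ is at least $\mu t\|d_k\|^2$ for $t\geq0$, and at least $Lt\|d_k\|^2$ for $t\leq0$. Hence
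\[
\Psi(u^k)-\Psi(u^{k+1})=\int_{-\beta}^1\varphi'(t)\,dt\geq\gamma\ip{d_k}{w_k-w^*}+\varepsilon\|d_k\|^2,
\]
where $2\varepsilon=\mu-L\beta^2$ if $\beta\geq0$ and $2\varepsilon=\mu(1-\beta^2)$ if $\beta<0$. In both cases $\varepsilon>0$. So the series converges, $d_k\to0$, and $u^k$ and $w_k$ are bounded. Every cluster point of $w_k$ is a zero of $\C{T}$. Taking one as $w^*$ gives $\Psi(u^k)\to0$, and thus $w_k\to w^*$.

(b) Let $\omega=2\pi/K$ and use (\ref{G}). Take $\C{T}(w)=-\ii|G|w$, $w_k=q^k$, $d_k=\C{T}(w_k)$ and $z_k=-d_k/G=\ee^{\ii\phi}w_k$. Then $u^k=z_k+d_k$ is an orbit of (\ref{ppa}) provided that $z_k=\nabla h(w_k)$. For the pairs $(w_k,z_k)$ we have
\[
V_j=2(1-\cos j\omega),\qquad D_j=\cos\phi\,(1-\cos j\omega)-\sin\phi\,\sin j\omega .
\]
The first condition in Lemma \ref{real}(a) becomes
\[
(L+\mu)\cos\phi-2\geq(L-\mu)\sin\phi\,\cot(j\omega/2),\qquad1\leq j\leq K-1 .
\]
The right-hand side is largest at $j=1$, where it equals $(L-\mu)\delta\cos\phi$. Since $\phi\to0$ as $K\to\infty$, the condition holds for large $K$ when $L+\mu-2>(L-\mu)\delta$. This says $\rho>\delta$, that is, $\gamma>\gamma_{\rm mon}$. \done

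\begin{remark}
For the constraint $Ax\geq b$, P-rALM projects $\wt\lambda^k$ in (\ref{pred}) onto $\R^m_+$. The optimality conditions then read $\nabla h(w^k)-\nabla h(\wt w^k)\in\C{T}(\wt w^k)$, where
\[
h(w)=\psi(x)+\frac1{2r}\|\lambda+r(Ax-b)\|^2,\qquad
\C{T}(w)=\big(\partial\theta(x)-A\tr\lambda,\ Ax-b+\C{N}_{\R^m_+}(\lambda)\big),
\]
and $\C{N}$ denotes the normal cone. Relaxing $(u,y)$ is the same as relaxing $\nabla h(w)$, and $\psi\in\C{K}_\kappa$ implies $h\in\C{K}_\kappa$. So the mirror-relaxed method converges for $\gamma<\gamma_{\rm mon}$. It can cycle for every $\gamma\in(\gamma_{\rm alm},2)$: in Theorem \ref{cyc-alm}, add $\ip{\lambda^*}{Ax}$ to $\theta$, with $\lambda^*>0$ so large that the projection is inactive along the shifted orbit.
\end{remark}

\end{document}
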